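\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\title{On Negatively Dependent Sampling Schemes, Monotone Integrands, and the Limits of Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
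We determine how large the error of a negatively dependent sampling scheme with $N$ points in $[0,1)^d$ can be for monotone integrands. For schemes that are conditionally negatively quadrant dependent in the sense of Wnuk, Gnewuch, and Hebbinghaus, we find the exact asymptotics of the worst-case variance of every monotone Lipschitz integrand. Contrary to a published statement, it exceeds the Monte Carlo variance as soon as the integrand depends on two variables. The largest asymptotic ratio is exactly $d$.

Under pairwise negative dependence even the Monte Carlo rate is lost. For fixed $1\le k<d$ and $[0,1]$-valued integrands with non-negative mixed differences of orders $1,\ldots,k$, the worst-case mean absolute error has exact order $N^{-k/(2d)}$. For $k=1$ the worst-case variance has exact order $N^{-1/d}$. We also obtain the exact orders under negative dependence with respect to anchored boxes and their differences, as well as bounds in high dimension.
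\end{abstract}

\section{Introduction}

To approximate the integral $I(f)$ of a function $f\in L^2([0,1)^d)$, one may draw random points $\cP=(p_j)_{j=1}^N$, each of them uniformly distributed, and return
\[
\mu_{\cP}f=\frac1N\sum_{j=1}^N f(p_j).
\]
For independent points this is the Monte Carlo (MC) estimator $\mu^{\rm MC}f$, whose variance equals $\|f-I(f)\|_2^2/N$ in every dimension. Dependent points often do much better, and one would like to have simple conditions on the dependence which rule out that they do worse.

The classical result of this kind is due to McKay, Beckman, and Conover \cite{MBC79}: Latin hypercube sampling never has a larger variance than MC if $f$ is monotone in each coordinate. Lemieux \cite{Lem18} placed such results in a general framework of negative dependence and proved the same for scrambled $(0,m,2)$-nets. Further negatively dependent schemes were found in \cite{WLD,WG19}, and the consequences of negative dependence for the star discrepancy were studied in \cite{GH21,DG21}.

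Wnuk, Gnewuch, and Hebbinghaus \cite{WGH20} compared the notions used in these papers. Their Theorem~2.5 states that $\Var(\mu_\cP f)\le\Var(\mu^{\rm MC}f)$ in two situations. In the first, $\cP$ is pairwise negatively dependent and $f$ is bounded and quasimonotone. In the second, $\cP$ is conditionally negatively quadrant dependent (NQD) and $f$ is monotone in each coordinate. We ask what each notion from \cite{WGH20} really guarantees for monotone integrands.

The second statement turns out to be false with the definition given in \cite{WGH20}, and we find the sharp statement that replaces it. Let $f_1,\ldots,f_d$ be the martingale increments of $f$ obtained by revealing one coordinate at a time. If $f$ is Lipschitz continuous and monotone in each coordinate, then
\begin{equation}\label{main1}
\lim_{N\to\infty}\ \sup_{\cP\text{ conditionally NQD}} N\Var(\mu_\cP f)=\Big(\sum_{i=1}^d\|f_i\|_2\Big)^2,
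\end{equation}
whereas $N\Var(\mu^{\rm MC}f)=\sum_i\|f_i\|_2^2$. For monotone $f$ with values in $[0,1]$, continuous or not, we show that conditionally NQD schemes have variance at most $32d^4/N$.

Variance reduction in the first situation does hold if the mixed differences of $f$ of all orders $1,\ldots,d$ are non-negative. We show that even the MC rate is lost if only the orders $1,\ldots,k$ with $k<d$ are required. For fixed $d$ and $[0,1]$-valued integrands, the worst-case mean absolute error of pairwise negatively dependent schemes is then of exact order $N^{-k/(2d)}$. For $k=1$ the lower bound is attained by the indicator function of a half-space, and for $k=2$ by a multiple of $(x_1+\cdots+x_d-d/2)_+$. Negative dependence with respect to anchored boxes leads to the same order, and with respect to their differences to the order $N^{-k/(2d-1)}$. Finally, consider the sample size from which on pairwise negative dependence guarantees a fixed, sufficiently small error for all non-decreasing $[0,1]$-valued integrands. For large $d$ it lies between $\exp(c\sqrt d)$ and $\exp(C\sqrt d\log d)$.

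It is classical that orthant inequalities do not control the covariances of arbitrary monotone functions, see \cite{JDP83}. To our knowledge, neither the resulting loss in the rate of convergence nor formula \eqref{main1} has been established before. The factor $1/d$ in the exponents has a well-known deterministic counterpart in the comparison of the isotropic discrepancy with the discrepancy of boxes \cite{NW75}. Our high-dimensional bounds adapt ideas from \cite{BT96,Kun19} and from \cite{Tal96,BB16}, as indicated in the proofs. All our lower bounds concern the worst scheme with a given property; for the best algorithms for monotone integrands see \cite{Pap93}.

Section~\ref{S2} recalls the definitions. In Section~\ref{S3} we prove the upper bounds, and in Section~\ref{S4} we construct the schemes that give the lower bounds. Section~\ref{S5} combines both into a quantitative comparison of the notions.

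We close with some notation. We write $[d]=\{1,\ldots,d\}$, denote Lebesgue measure in any dimension by $\lambda$, and read inequalities between vectors componentwise. All sets and functions are assumed to be measurable, and always $N\ge2$. We put
\[
\cC_0^d=\{[0,a)\mid a\in[0,1]^d\},\qquad \cC_1^d=\{[a,1)\mid a\in[0,1]^d\},
\]
and $\cD_0^d=\{Q\setminus R\mid Q,R\in\cC_0^d\}$. If the scheme is clear from the context, we write $\mu f=\mu_\cP f$ and $\mu(A)=\mu\1_A$. The standard deviation is denoted by $\sd$.

\section{Review of Notions of Negative Dependence and Monotonicity}\label{S2}

\subsection{Negatively Dependent Sampling Schemes}

A \emph{sampling scheme} is an exchangeable vector $\cP=(p_j)_{j=1}^N$ of points that are uniformly distributed in $[0,1)^d$. To \emph{symmetrize} a random point set means to label its points in uniformly random order. We put $\nu(\phi,\psi)=\E[\phi(p_1)\psi(p_2)]$. Then
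\begin{equation}\label{second}
\E[\mu\phi\,\mu\psi]=\frac{N-1}{N}\,\nu(\phi,\psi)+\frac1N I(\phi\psi),
\end{equation}
and the triangle inequality gives
\begin{equation}\label{trivial}
\E|\mu\phi|\le\|\phi\|_1,\qquad \sd(\mu\phi)\le\|\phi-I(\phi)\|_2\le\|\phi\|_2 .
\end{equation}
The following notions are taken from \cite{WGH20}. By continuity it makes no difference that we admit boxes with some $a_i=1$.

\begin{definition}\label{defs}
A sampling scheme $\cP$ is called
\begin{itemize}
\item[(i)] \emph{pairwise negatively dependent} if $\nu(\1_Q,\1_R)\le\lambda(Q)\lambda(R)$ for all $Q,R\in\cC_1^d$;
\item[(ii)] \emph{$\mathcal S$-negatively dependent}, for a set system $\mathcal S$, if for all $S\in\mathcal S$ and $t\in[N]$
\begin{equation}\label{ND}
\Prob(p_1,\ldots,p_t\in S)\le\lambda(S)^t,\quad
\Prob(p_1,\ldots,p_t\notin S)\le(1-\lambda(S))^t;
\end{equation}
\item[(iii)] \emph{conditionally NQD} if for all $i\in[d]$, $A,B\subseteq[0,1)^{i-1}$, and $\alpha,\alpha'\in[0,1)$
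\begin{equation}\label{cNQD}
\Prob(p_1^{(i)}\ge\alpha,\,p_2^{(i)}\ge\alpha'\mid\mathcal E)\le
\Prob(p_1^{(i)}\ge\alpha\mid\mathcal E)\,\Prob(p_2^{(i)}\ge\alpha'\mid\mathcal E),
\end{equation}
whenever $\mathcal E=\{p_1^{(1:i-1)}\in A,\ p_2^{(1:i-1)}\in B\}$ has positive probability;
\item[(iv)] \emph{coordinatewise independent NQD} if it is conditionally NQD and the pairs $(p_1^{(i)},p_2^{(i)})$, $i\in[d]$, are independent.
\end{itemize}
\end{definition}

Here upper indices denote coordinates, and $[0,1)^0$ is a single point of measure one. When $i$ is fixed, $\1_Ah$ stands for the function $x\mapsto\1_A(x_1,\ldots,x_{i-1})h(x_i)$. For $t\in[0,1]$ we put $h_t=\1_{[t,1)}-(1-t)$, so that $I(h_t)=0$ and $\|h_t\|_2\le1/2$. Consider the inequality
\begin{equation}\label{det}
\nu(\1_Ah,\1_B\tilde h)\,\nu(\1_A,\1_B)\le\nu(\1_Ah,\1_B)\,\nu(\1_A,\1_B\tilde h).
\end{equation}
The difference of the two sides is bilinear in $(h,\tilde h)$ and vanishes if one of the two functions is constant. Hence \eqref{cNQD} is equivalent to \eqref{det} for $h=h_\alpha$, $\tilde h=h_{\alpha'}$. Taking mixtures, we see that a conditionally NQD scheme satisfies \eqref{det} for all bounded non-decreasing $h,\tilde h$, cf.\ \cite{Leh66}. Bilinearity also shows that the property survives the reflection of a coordinate.

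\subsection{Monotonicity and Variance Reduction}

A function is \emph{monotone in each coordinate} if it becomes non-decreasing after the reflection of some coordinates. Let $\Delta_{i,s}f(x)$ be the increment of $f$ when $x_i$ is increased by $s\ge0$. For $k\in[d]$ let $\cM_k^d$ be the set of all $f:[0,1)^d\to[0,1]$ such that
\[
\Big(\prod_{i\in u}\Delta_{i,s_i}\Big)f\ge0\qquad\text{for all $u\subseteq[d]$ with $1\le|u|\le k$ and all $s_i\ge0$,}
\]
wherever the left-hand side is defined. Thus $\cM_1^d$ consists of the non-decreasing functions with values in $[0,1]$, and $\cM_2^d$ of those that are in addition supermodular.

Every $f\in\cM_d^d$ is an $L^2$-limit of non-negative combinations of indicators of boxes from $\cC_1^d$, as one sees by rounding the argument down to a fine grid. So by \eqref{second}, pairwise negative dependence gives $\Var(\mu_\cP f)\le\Var(\mu^{\rm MC}f)$ on $\cM_d^d$. This is how we read the first part of \cite[Theorem~2.5]{WGH20}. A condition on the differences of order $d$ alone would not suffice, as $f(x)=|x_1-1/2|$ and the antithetic pair $p_2=1-p_1$ show for $d\ge2$.

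That the second part needs a correction can be seen from a scheme which appears in \cite[Example~5.4]{WGH20} for another purpose.

\begin{example}
Let $X,Y$ be independent and uniform on $[0,1)$, and let $p_1=(X,Y)$, $p_2=(Y,X)$. Then \eqref{cNQD} holds with equality. But $f(x)=x_1+x_2$ satisfies $f(p_1)=f(p_2)$, and therefore $\Var(\mu_\cP f)=2\Var(\mu^{\rm MC}f)$.
\end{example}

The statement in \cite{WGH20} is attributed to \cite[Corollary~2]{Lem18}, where the hypothesis is phrased differently (cf.\ \cite[Section~1]{WG19}). Our results refer to Definition~\ref{defs} only. Remark~\ref{repair} gives a version of the hypothesis under which the conclusion is true.

\section{New Upper Error Bounds}\label{S3}

\subsection{Bounds on the Variance for Conditionally NQD Sampling Schemes}

Let $H_i\subset L^2([0,1)^d)$ consist of the functions that depend only on $x_1,\ldots,x_i$ and whose integral over $x_i$ vanishes. These spaces are mutually orthogonal. If $f_{\le i}$ denotes the integral of $f$ over $x_{i+1},\ldots,x_d$, then $f_i=f_{\le i}-f_{\le i-1}$ lies in $H_i$, and $f=I(f)+\sum_if_i$. We put
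\[
\Lambda(f)=\sum_{i=1}^d\|f_i\|_2,\qquad V_N(f)=\sup_\cP\Var(\mu_\cP f),
\]
where $\cP$ runs through the conditionally NQD schemes with $N$ points.

\begin{theorem}\label{upperNQD}
Let $f:[0,1)^d\to\mathbb R$ be monotone in each coordinate.
\begin{itemize}
\item[(i)] If $f$ takes values in $[0,1]$, then $V_N(f)\le32d^4/N$ for all $N$.
\item[(ii)] If $f$ is Lipschitz continuous, then $\limsup_{N\to\infty}NV_N(f)\le\Lambda(f)^2$.
\end{itemize}
\end{theorem}

The difficulty is that \eqref{det} is quadratic in the law of the scheme. We overcome it by working with two independent copies of $\cP$.

\begin{lemma}\label{key}
Let $\cP$ be conditionally NQD and $i\in[d]$. Let $A_1,\ldots,A_m\subseteq[0,1)^{i-1}$ be disjoint with $a_k=\lambda(A_k)>1/N$, and let $g_1,\ldots,g_m$ be bounded non-decreasing functions on $[0,1)$ with integral zero. Then $F=\sum_k\1_{A_k}g_k$ satisfies
\begin{equation}\label{keyineq}
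N\Var(\mu F)\le\|F\|_2^2+\sum_{k=1}^m\frac{\|g_k\|_2^2\,\Var(\mu(A_k))}{a_k-1/N}.
\end{equation}
Moreover, $N\Var(\mu(\1_Ah_t))\le1/2$ for every $A\subseteq[0,1)^{i-1}$ and $t\in[0,1]$.
\end{lemma}

\begin{proof}
Put $X_k=\mu(\1_{A_k}g_k)$ and $Y_k=\mu(A_k)$, so that $\E X_k=0$ and $\E Y_k=a_k$. Let $X_k',Y_k'$ be the same quantities for an independent copy $\cP'$ of $\cP$, and let $W_k=X_kY_k'-X_k'Y_k$. Then
\[
w_{kl}:=\tfrac12\E[W_kW_l]=\E[X_kX_l]\,\E[Y_kY_l]-\E[X_kY_l]\,\E[Y_kX_l].
\]
For $k\ne l$ the last term in \eqref{second} vanishes for all four expectations, so \eqref{det} yields $w_{kl}\le0$. For $k=l$, \eqref{second} and \eqref{det} yield
\[
\Big(\E X_k^2-\frac{a_k\|g_k\|_2^2}{N}\Big)\Big(\E Y_k^2-\frac{a_k}{N}\Big)\le(\E[X_kY_k])^2,
\]
that is,
\[
w_{kk}\le\frac{a_k}{N}\E X_k^2+\frac{a_k\|g_k\|_2^2}{N}\Big(a_k\big(a_k-\tfrac1N\big)+\Var Y_k\Big).
\]
Since $\E X_k=0$, we have $(\E[X_kY_k])^2\le\E X_k^2\,\Var Y_k$ and thus $\E X_k^2\le w_{kk}/a_k^2$. Inserting this and solving for $w_{kk}$, we obtain
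\begin{equation}\label{diag}
\frac{w_{kk}}{a_k^2}\le\frac{\|g_k\|_2^2}{N}\Big(a_k+\frac{\Var Y_k}{a_k-1/N}\Big).
\end{equation}
Now let $W=\sum_kW_k/a_k$. Then $\E[W\mid\cP]=\mu_\cP F$ and $\E[W\mid\cP']=-\mu_{\cP'}F$. These are the projections of $W$ onto two orthogonal spaces, the centered functions of $\cP$ and those of $\cP'$. Hence
\[
\Var(\mu F)\le\tfrac12\E W^2\le\sum_k w_{kk}/a_k^2,
\]
and \eqref{keyineq} follows from \eqref{diag}.

For the last claim let $a=\lambda(A)$. If $a<2/N$, it follows from \eqref{trivial}. Otherwise \eqref{keyineq} and $\Var(\mu(A))\le a(1-a)$ give the bound $\frac14(a+2(1-a))\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upperNQD}]
We may assume that $f$ is non-decreasing. We write points of $[0,1)^i$ as $(x,y)$ with $x\in[0,1)^{i-1}$.

(i) Fix $\cP$. Let $s_i$ be the supremum of $\sqrt N$ times the $L^2$-norms of the positive part and of the negative part of $\mu\phi-I(\phi)$, taken over all $\phi\in\cM_1^d$ that depend only on the first $i$ coordinates. For such $\phi$ we have $\Var(\mu\phi)\le2s_i^2/N$, so it suffices to show $s_i\le4i^2$. Lemma~\ref{key} gives $s_1\le1/2$.

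Let $i\ge2$. As $s_i\le\sqrt N$, we may assume $\sqrt N>4i^2$. Then $m=\lfloor\sqrt N/(2i)\rfloor$ satisfies $\sqrt N/(3i)\le m\le N/2$. Every $\phi$ is an average of the indicators of its upper level sets. By convexity it is therefore enough to consider $\1_U$ for an increasing set $U\subseteq[0,1)^i$, i.e., a set with non-decreasing indicator.

Let $\psi(x)=\lambda\{y\mid(x,y)\in U\}$. Then $\psi$ is non-decreasing, and $U=\{y\ge1-\psi(x)\}$ up to a null set. The sets
\[
G(t,r)=\{\psi>t\}\cup\{\psi=t,\ x_1\ge r\},\qquad t,r\in[0,1],
\]
are increasing and form a chain, and their measures take all values in $[0,1]$. Choose $G_k=G(t_k,r_k)$ of measure $1-k/m$, $k=0,\ldots,m$, with $G_0=G(0,0)$ and $G_m=G(1,1)$. The sets $A_k=G_{k-1}\setminus G_k$ partition $[0,1)^{i-1}$ and satisfy
\[
\lambda(A_k)=1/m,\qquad\Var(\mu(A_k))\le8s_{i-1}^2/N,\qquad t_{k-1}\le\psi\le t_k\ \text{ on }A_k .
\]
Put $\psi^+=\sum_kt_k\1_{A_k}$ and $F^+=\sum_k\1_{A_k}h_{1-t_k}$, and define $\psi^-,F^-$ in the same way with $t_{k-1}$ in place of $t_k$. The functions $\psi^\pm$ are non-decreasing, $I(\psi^+-\psi^-)=1/m$, and almost everywhere
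\[
\psi^-+F^-\le\1_U\le\psi^++F^+ .
\]
Consequently
\[
\mu\psi^--I(\psi^-)+\mu F^--\tfrac1m\le\mu(U)-\lambda(U)\le\mu\psi^+-I(\psi^+)+\mu F^++\tfrac1m .
\]
By Lemma~\ref{key}, $N\Var(\mu F^\pm)\le\frac14+4m^2s_{i-1}^2/N$. Estimating the positive and the negative part separately, we get by induction
\[
s_i\le s_{i-1}+\frac12+\frac{2ms_{i-1}}{\sqrt N}+\frac{\sqrt N}{m}
\le4(i-1)^2+\frac12+4(i-1)+3i\le4i^2 .
\]

(ii) Fix any sequence of conditionally NQD schemes $\cP_N$ with $N$ points, and put $[\phi]=\limsup_N\sqrt N\sd(\mu_{\cP_N}\phi)$. This functional is subadditive, so it suffices to show $[f_i]\le\|f_i\|_2$.

By (i), $\Var(\mu_{\cP_N}(A))\to0$ for $A\in\cC_1^d$. The indicators of these boxes span a dense subspace of $L^2$, so by \eqref{trivial} the same holds for every set $A$. Lemma~\ref{key} now shows that
\begin{equation}\label{asym}
[F]\le\|F\|_2
\end{equation}
for every fixed $F$ of the form considered there, whatever the measures of the $A_k$ are.

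For a function $r$ on $[0,1)^i$ with $|r|\le L$ put
\[
Tr(x,y)=\int_0^1r(x,t)h_t(y)\,dt=\int_0^1\!\!\int_0^L\big(\1_{\{r(x,t)>s\}}-\1_{\{r(x,t)<-s\}}\big)h_t(y)\,ds\,dt .
\]
We apply Minkowski's inequality and then the reverse Fatou lemma, which the last claim of Lemma~\ref{key} permits. With \eqref{asym} this gives
\begin{equation}\label{rest}
[Tr]\le\int_0^1\!\!\int_0^L\lambda\{x\mid|r(x,t)|>s\}^{1/2}\,ds\,dt\le\sqrt{L\|r\|_1}.
\end{equation}
Let $L$ be a Lipschitz constant of $f$. Then $f_i=Tw$, where $w=\partial f_{\le i}/\partial y$ takes values in $[0,L]$. Let $w_n$ arise from $w$ by averaging the variable $x$ over the dyadic cubes of side length $2^{-n}$. Since $w_n\ge0$, \eqref{asym} applies to $Tw_n$. Since $Tw_n$ arises from $f_i$ by the same averaging, $\|Tw_n\|_2\le\|f_i\|_2$. Together with \eqref{rest} we obtain $[f_i]\le\|f_i\|_2+\sqrt{L\|w-w_n\|_1}$, and the last term tends to zero as $n\to\infty$.
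\end{proof}

\subsection{Bounds for Pairwise Negatively Dependent and Negatively Dependent Sampling Schemes}

\begin{theorem}\label{upperRate}
Let $1\le k<d$. Let either $\theta=0$ and $\cP$ be pairwise negatively dependent or $\cC_0^d$-negatively dependent, or let $\theta=1/2$ and $\cP$ be $\cD_0^d$-negatively dependent. Then every $f\in\cM_k^d$ satisfies
\[
\E|\mu_\cP f-I(f)|\le C_d\,N^{-k/(2d-2\theta)},
\]
where $C_d$ depends only on $d$. For $k=1$ the same bound holds for $\sd(\mu_\cP f)$.
\end{theorem}

\begin{proof}
By \eqref{second}, $\nu(\1_S,\1_S)\le\lambda(S)^2$ implies $\Var(\mu(S))\le\lambda(S)/N$. Let $R$ be an axis-parallel box with a side of length $w$. Then $\1_R$ is a signed sum of $2^d$ indicators of sets from $\cC_0^d$, and likewise from $\cC_1^d$. It is also a signed sum of $2^{d-1}$ indicators of sets from $\cD_0^d$ of measure at most $w$. In all cases
\begin{equation}\label{box}
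\sd(\mu(R))\le2^dw^\theta N^{-1/2}.
\end{equation}

Let $\Pi_j$ be the operator that averages over the dyadic intervals of length $2^{-j}$, and let $\Pi_{-1}=0$. For $\mathbf j\in\N_0^d$ put $D_{\mathbf j}=\bigotimes_i(\Pi_{j_i}-\Pi_{j_i-1})$, so that $f-I(f)=\sum_{\mathbf j\ne0}D_{\mathbf j}f$ in $L^2$. We estimate the terms with $j_1\ge\cdots\ge j_d$; the other orderings are treated in the same way. We claim that
\begin{equation}\label{haar}
\|D_{\mathbf j}f\|_1\le2^d\,2^{-(j_1+\cdots+j_k)} .
\end{equation}
Let $u=\{i\in[k]\mid j_i\ge1\}$ and $s_i=2^{-j_i}$, and freeze the variables outside $u$. On a dyadic box with sides $2s_i$, $i\in u$, the $L^1$-norm of $\bigotimes_{i\in u}(\Pi_{j_i}-\Pi_{j_i-1})f$ equals the integral of $(\prod_{i\in u}\Delta_{i,s_i})f\ge0$ over the lowest subbox with sides $s_i$. The sum over all dyadic boxes is at most the integral of this difference over $\prod_{i\in u}[0,1-s_i)$. That integral telescopes to a signed sum of $2^{|u|}$ integrals of $f$ over boxes of volume $\prod_{i\in u}s_i$. The remaining $d-|u|$ factors of $D_{\mathbf j}$ have norm at most $2$ on $L^1$, and \eqref{haar} follows.

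The function $D_{\mathbf j}f$ is a linear combination of indicators of boxes with sides $2^{-j_i}$, and the moduli of the coefficients add up to $2^{j_1+\cdots+j_d}\|D_{\mathbf j}f\|_1$. Define $L$ by $2^{(d-\theta)L}=\sqrt N$ and put $z_i=j_i-L$. From \eqref{trivial}, \eqref{box}, and \eqref{haar} we get
\[
\E|\mu D_{\mathbf j}f|\le\|D_{\mathbf j}f\|_1\min\big\{1,\,2^d\,2^{z_1+\cdots+z_d-\theta z_1}\big\}\le4^d\,2^{-kL}\,2^{-\Phi(z)},
\]
where
\[
\Phi(z)=\max\Big\{\sum_{i\le k}z_i,\ \theta z_1-\sum_{i>k}z_i\Big\}.
\]
Suppose that $z_1\ge\cdots\ge z_d$ are real numbers with $\Phi(z)\le0$. Then $z_k\le0$, and since $k<d$,
\[
\theta z_1\le\sum_{i>k}z_i\le z_d\le z_1 .
\]
This forces first $z_1\ge0$, then $z_d\ge0$, and finally $z=0$. By homogeneity and compactness, $\Phi(z)\ge c\sum_i|z_i|$ for all ordered $z$, with $c=c(d)>0$. So the sum of $2^{-\Phi(z)}$ over $\mathbf j$ is bounded independently of $L$. As $2^{-kL}=N^{-k/(2d-2\theta)}$, the first claim is proved.

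Now let $k=1$. Divide $[0,1)^d$ into $m^d$ equal cubes, and let $f^-$ and $f^+$ be the infimum and the supremum of $f$ on each cube. The cubes form at most $dm^{d-1}$ chains in the direction $(1,\ldots,1)$, and along each chain the oscillations of $f$ add up to at most $1$. Thus
\begin{equation}\label{osc}
I(f^+-f^-)\le d/m .
\end{equation}
On each of the $m^{d-1}$ columns in the direction of $x_d$, the function $f^\pm$ is a combination of indicators of boxes with a side $1/m$, with non-negative coefficients of sum at most $1$. Hence, by \eqref{box},
\[
\sd(\mu f)\le\frac dm+\sd(\mu f^+)+\sd(\mu f^-)\le\frac dm+2^{d+1}m^{d-1-\theta}N^{-1/2}.
\]
It remains to choose $m=\lceil2^L\rceil$.
\end{proof}

In high dimension the following bound is more informative. Its proof adapts the low-degree approximation of monotone functions due to Bshouty and Tamon \cite{BT96}, which Kunsch \cite{Kun19} carried over to the unit cube.

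\begin{theorem}\label{upperHigh}
There is an absolute constant $C$ with the following property. If $\varepsilon\in(0,1)$, $N\ge\exp(C\varepsilon^{-2}\sqrt d\log(2d/\varepsilon))$, and $\cP$ is pairwise negatively dependent or $\cC_0^d$-negatively dependent, then $\sd(\mu_\cP f)\le\varepsilon$ for all $f\in\cM_1^d$.
\end{theorem}

\begin{proof}
Let $\bar f\in\cM_1^d$ arise from $f$ by averaging over the grid cubes of side $1/m$. By \eqref{osc}, $\|f-\bar f\|_2^2\le d/m$. The variance of a non-decreasing $\phi:[0,1)\to[0,1]$ is
\[
\iint_{s<t}(\phi(t)-\phi(s))^2\,ds\,dt\le\iint_{s<t}(\phi(t)-\phi(s))\,ds\,dt=\int_0^1\phi(t)(2t-1)\,dt .
\]
We apply this in each variable. For the ANOVA decomposition $\bar f=\sum_{u\subseteq[d]}\bar f_u$ we obtain
\[
\sum_u|u|\,\|\bar f_u\|_2^2\le\Big\langle\bar f,\sum_i(2x_i-1)\Big\rangle\le\sqrt d .
\]
Each $\bar f_u$ is constant on $m^{|u|}$ boxes of equal volume and has $L^1$-norm at most $1$. Each of these boxes is a signed sum of $2^{|u|}$ anchored boxes, so $\sd(\mu\bar f_u)\le(2m)^{|u|}N^{-1/2}$. Using this for $|u|\le l$ and \eqref{trivial} for the rest, we find
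\[
\sd(\mu f)\le(d/m)^{1/2}+(\sqrt d/l)^{1/2}+2(2md)^lN^{-1/2}.
\]
Choose $m=\lceil9d/\varepsilon^2\rceil$ and $l=\lceil9\sqrt d/\varepsilon^2\rceil$.
\end{proof}

\section{Examples of Negatively Dependent Sampling Schemes with Large Error}\label{S4}

\subsection{Conditional NQD Property of Stratified Sampling with Random Allocation}

To first order in $1/N$, condition \eqref{det} restricts the covariances within each space $H_i$, but not those between different spaces. We use this freedom to make $\mu f_1,\ldots,\mu f_d$ almost perfectly correlated.

\begin{theorem}\label{lowerNQD}
Every $f\in L^2([0,1)^d)$ satisfies $\liminf_{N\to\infty}NV_N(f)\ge\Lambda(f)^2$.
\end{theorem}

\begin{proof}
Assume $I(f)=0$ and fix $\varepsilon\in(0,1)$. Divide $[0,1)^d$ into equal dyadic cubes $B_1,\ldots,B_\beta$ of side at most $1/2$. Let $V$ be the space of functions with integral zero that are constant on each cube. Let $r_i\in H_i\cap V$ be $1$ for $x_i\ge1/2$ and $-1$ otherwise. If the cubes are small enough, there are unit vectors $\psi_i\in H_i\cap V$ with $\langle f,\psi_i\rangle\ge(1-\varepsilon)\|f_i\|_2$. Indeed, one can average $f_i$ over the cubes and normalize, or take $\psi_i=r_i$ if $f_i=0$. Put
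\[
\kappa(x,y)=(1-\varepsilon)\sum_{i\ne j}\psi_i(x)\psi_j(y)-\varepsilon\sum_ir_i(x)r_i(y).
\]
Both $(\psi_i)$ and $(r_i)$ are orthonormal systems, and $\sum_{i\ne j}c_ic_j\ge-\sum_ic_i^2$ for real $c_i$. So the operator on $V$ with kernel $\kappa$ has an orthonormal eigenbasis $(v_l)$ with eigenvalues $\tau_l\ge-1$. With independent uniform signs $Z_l$ let $\xi=\sum_l\sqrt{1+\tau_l}\,Z_lv_l$. Denoting values on the cubes by lower indices and using the Kronecker symbol, we have
\[
\sum_b\xi_b=0,\qquad\E\xi_b=0,\qquad\E[\xi_b\xi_c]=\beta\delta_{bc}-1+\kappa_{bc}.
\]

For large $N$ the numbers $y_b=(N+\sqrt N\xi_b)/\beta$ are positive, and they add up to $N$. With an independent uniform $U\in[0,1)$ we round them to
\[
n_b=\lfloor U+y_1+\cdots+y_b\rfloor-\lfloor U+y_1+\cdots+y_{b-1}\rfloor .
\]
Then $\sum_bn_b=N$, $|n_b-y_b|<1$, and $\E[n_b\mid\xi]=y_b$. We place $n_b$ independent uniform points in $B_b$ and symmetrize. Since $\E n_b=N/\beta$, the result is a sampling scheme. As $\E[n_bn_c]=\E[y_by_c]+O(1)$, the density of $(p_1,p_2)$ on $B_b\times B_c$ is
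\begin{equation}\label{density}
\frac{\beta^2\,\E[n_bn_c-\delta_{bc}n_b]}{N(N-1)}=1+\frac{\kappa_{bc}+O(1/N)}{N-1}.
\end{equation}

We verify \eqref{det}. Fix $i$ and let $\phi=\1_Ah_\alpha$ and $\tilde\phi=\1_Bh_{\alpha'}$. Both functions lie in $H_i$, and
\[
\langle r_i,\phi\rangle=\lambda(A)\min\{\alpha,1-\alpha\}\ge\lambda(A)\alpha(1-\alpha)=\tfrac12\|\phi\|_1,
\]
and likewise for $\tilde\phi$. Hence
\[
\iint\kappa(x,y)\phi(x)\tilde\phi(y)\,dx\,dy=-\varepsilon\langle r_i,\phi\rangle\langle r_i,\tilde\phi\rangle\le-\frac\varepsilon4\|\phi\|_1\|\tilde\phi\|_1 .
\]
By \eqref{density} there are $C$ and $N_0$, independent of $A,B,\alpha,\alpha'$, such that for $N\ge N_0$
\begin{align*}
\nu(\phi,\tilde\phi)&\le-\frac{\varepsilon}{8N}\|\phi\|_1\|\tilde\phi\|_1, &
\nu(\1_A,\1_B)&\ge\tfrac12\lambda(A)\lambda(B),\\
|\nu(\phi,\1_B)|&\le\frac CN\|\phi\|_1\lambda(B), &
|\nu(\1_A,\tilde\phi)|&\le\frac CN\lambda(A)\|\tilde\phi\|_1 .
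\end{align*}
These inequalities imply \eqref{det} if in addition $N\ge16C^2/\varepsilon$. So the scheme is conditionally NQD for large $N$. Finally, \eqref{second} and \eqref{density} give
\[
\lim_{N\to\infty}N\Var(\mu f)=\|f\|_2^2+\iint\kappa(x,y)f(x)f(y)\,dx\,dy\ge(1-\varepsilon)^3\Lambda(f)^2 .\qedhere
\]
\end{proof}

\subsection{Negative Dependence of Tilted Stratified Sampling}

Stratified sampling satisfies \eqref{ND} for every set, by Maclaurin's inequality; see \cite[Lemma~4.3 and Theorem~4.4]{WGH20}. We show that these inequalities leave enough room to give all points a common random bias.

Let $B_1,\ldots,B_\beta$, $2\le\beta\le N$, be a partition of $[0,1)^d$ into sets of equal measure. Let $g$ be a function with $|g|\le1/2$ whose integral over each $B_j$ vanishes. Put $n=\beta\lfloor N/\beta\rfloor\ge N/2$, and let $Z$ be a uniform random sign. Given $Z$, we draw independently $n/\beta$ points in each $B_j$ with density $\beta(1+Zg)$, and $N-n$ further points uniformly in $[0,1)^d$. Symmetrization yields a sampling scheme, which we call \emph{tilted stratified sampling}. For $f$ with values in $[0,1]$ it satisfies
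\begin{equation}\label{bias}
\E[\mu f\mid Z]=I(f)+Z\,\frac nN\,I(fg),\qquad\Var(\mu f\mid Z)\le\frac1{4N}.
\end{equation}
For sets $S,Q,R$ we put
\begin{gather*}
\delta(S)=\int_Sg,\qquad\delta^*(S)=\sum_j|\delta(S\cap B_j)|,\qquad q_j^\pm(S)=\beta\int_{S\cap B_j}(1\pm g),\\
\Gamma(Q,R)=\beta\sum_j\lambda(Q\cap B_j)\lambda(R\cap B_j)-\lambda(Q)\lambda(R).
\end{gather*}
By the mean and the variance of a finite list of numbers we mean those of a uniformly chosen entry.

\begin{proposition}\label{tilt}
Tilted stratified sampling has the following properties.
\begin{itemize}
\item[(i)] If $\Gamma(Q,R)\ge N\delta^*(Q)\delta^*(R)$, then $\nu(\1_Q,\1_R)\le\lambda(Q)\lambda(R)$.
\item[(ii)] A set $S$ satisfies \eqref{ND} for all $t$ if $\delta(S)=0$. The same is true if all $q_j^\pm(S)$ are at most $M$ and both lists $(q_j^+(S))_j$ and $(q_j^-(S))_j$ have variance at least
\[
320\max\{N\delta(S)^2,\ M|\delta(S)|\}.
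\]
\end{itemize}
\end{proposition}

For the proof we need a quantitative form of Maclaurin's inequality. Let $e_t$ be the $t$-th elementary symmetric polynomial of non-negative numbers $q_1,\ldots,q_n$, and let $E_t=e_t/\binom nt$. We use Newton's inequalities $E_{s-1}E_{s+1}\le E_s^2$ and Maclaurin's inequality $E_t\le E_1^t$, see \cite[Section~2.22]{HLP52}.

\begin{lemma}\label{mac}
Let $q_1,\ldots,q_n\in[0,M]$ have mean $q>0$ and variance $\sigma^2$. Then for $2\le t\le n$
\[
E_t\le q^t\exp\Big(-\frac1{40}\min\Big\{\frac{t^2\sigma^2}{nq^2},\frac{t\sigma^2}{Mq}\Big\}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $E_t>0$. The ratios $\rho_s=E_{s+1}/E_s$, $0\le s<t$, are non-increasing, and $\rho_0=q$. Let $e^{(j,l)}_{s-1}$ be formed without $q_j$ and $q_l$. A comparison of coefficients gives the classical identity
\[
(n-s)e_1e_s-n(s+1)e_{s+1}=\sum_{j<l}(q_j-q_l)^2e_{s-1}^{(j,l)},\qquad1\le s<t,
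\]
whose left-hand side equals $n(n-s)e_s(q-\rho_s)$.

Put $T=nq/(5M)$. If $s\le T+1$, then $e^{(j,l)}_{s-1}\ge e_{s-1}/2$. This is trivial for $s=1$, and for $s\ge2$ it follows from $e^{(j,l)}_{s-1}\ge e_{s-1}-2Me_{s-2}$ and
\[
(s-1)e_{s-1}\ge\big(nq-(s-2)M\big)e_{s-2}\ge4(s-1)Me_{s-2}.
\]
Since $se_s\le nq\,e_{s-1}$ and $\sum_{j<l}(q_j-q_l)^2=n^2\sigma^2$, we conclude that $q-\rho_s\ge s\sigma^2/(2nq)$ for these $s$. By monotonicity of the ratios,
\[
\rho_s\le q\Big(1-\frac{\min\{s,T\}\,\sigma^2}{2nq^2}\Big)\qquad\text{for all }0\le s<t .
\]
Multiply these inequalities and use $\sum_{s<t}\min\{s,T\}\ge\frac t4\min\{t,T\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{tilt}]
The $N-n$ additional points are uniform and independent of everything else. Conditioning on their labels, we see that it suffices to treat the symmetrization of the other $n$ points.

(i) Summing over all ordered pairs of distinct points and averaging over $Z$ gives
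\[
(n-1)\big(\nu(\1_Q,\1_R)-\lambda(Q)\lambda(R)\big)
=-\Gamma(Q,R)+\sum_{j,l}\big(n-\beta\1_{\{j=l\}}\big)\delta(Q\cap B_j)\,\delta(R\cap B_l).
\]
The sum is at most $N\delta^*(Q)\delta^*(R)$.

(ii) Write $q=\lambda(S)$ and $\delta=\delta(S)$, and let $t\ge2$. Then $\Prob(p_1,\ldots,p_t\in S)=(E_t^++E_t^-)/2$, where $E_t^\pm$ is formed from the numbers $q_j^\pm(S)$, each repeated $n/\beta$ times. Their mean is $q\pm\delta$. The same holds for the complement of $S$ with the numbers $1-q_j^\pm(S)$. If $\delta=0$, Maclaurin's inequality gives the claim.

Otherwise $0<|\delta|\le\frac12\min\{q,1-q\}$. Put $z=t\delta/q$. As $0<q\pm\delta\le2q$, Lemma~\ref{mac} and the assumption on the variances give
\[
\frac{E_t^++E_t^-}{2}\le q^t\cosh(z)\exp\big(-\min\{z^2,|z|\}\big)\le q^t .
\]
For the complement we put $\bar q=1-q$ and $z=t\delta/\bar q$, and apply the lemma with the upper bound $1$. The variances $\sigma^2$ are unchanged, and the modulus of the exponent is at least $\min\{2z^2,\,t\sigma^2/(80\bar q)\}$. If $q\ge1/2$, then $M\ge1/2$, and the second entry is at least $2|z|$. If $q<1/2$, then $\sigma^2\ge320t\delta^2$ shows that it is at least $4\bar qz^2\ge2z^2$. In both cases we conclude as before.
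\end{proof}

\subsection{Slow Convergence in Fixed Dimension}

For $k\ge1$ let $\varphi_k(x)=\omega_k(x_1+\cdots+x_d)$, where $\omega_k(s)=(2s/d-1)^{k-1}$ for $s\ge d/2$ and $\omega_k(s)=0$ otherwise. In particular, $\varphi_1$ is the indicator of a half-space. All differences of $\omega_k$ of order at most $k$ are non-negative, so $\varphi_k\in\cM_k^d$.

\begin{theorem}\label{lowerRate}
Let $1\le k<d$ and $\theta\in\{0,1/2\}$. There are $c_d>0$ and, for all sufficiently large $N$, sampling schemes $\cP_N$ with $N$ points such that
\[
\lim_{N\to\infty}\Prob\Big(|\mu_{\cP_N}\varphi_k-I(\varphi_k)|\ge c_d\,N^{-k/(2d-2\theta)}\Big)=1 .
\]
The schemes are pairwise negatively dependent and $(\cC_0^d\cup\cC_1^d)$-negatively dependent. For $\theta=1/2$ they are also $\cD_0^d$-negatively dependent.
\end{theorem}

\begin{proof}
Let $K=K(d)\ge1$ be a large constant and $m=4\lceil KN^{1/(2d-2\theta)}\rceil$. Then $m\ge K$ and $m^{2d-2\theta}\ge KN$, and $m^d\le N$ for large $N$. We use tilted stratified sampling with the $m^d$ grid cubes of side $1/m$ as strata and with
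\[
g(x)=\tfrac12\operatorname{Re}\Big(\zeta\prod_{i=1}^d\1_{[1/4,3/4)}(x_i)\,e^{2\pi\mathrm imx_i}\Big).
\]
The complex number $\zeta$ of modulus one will be chosen at the end. The integral of the $i$-th factor over an interval $J_i$ vanishes if $J_i\cap[1/4,3/4)$ is a union of grid intervals. In particular, $g$ has integral zero on every stratum. Moreover,
\begin{equation}\label{gbox}
|\delta(J_1\times\cdots\times J_d)|\le\prod_i\min\{\lambda(J_i),1/m\}.
\end{equation}
Call a point \emph{central} if it lies in $(1/4,3/4)^d$. For $S=[0,a)$ or $S=[a,1)$, the number $\delta(S\cap B_j)$ can be non-zero only if $a$ is central and $a\in B_j$. Hence $\delta^*(S)=|\delta(S)|\le m^{-d}$.

\emph{Pairwise negative dependence.} Let $Q=[a,1)$ and $R=[b,1)$. Let $u_i$ and $v_i$ arise from $\1_{[a_i,1)}$ and $\1_{[b_i,1)}$ by averaging over the grid intervals. Then $\Gamma(Q,R)=\prod_iI(u_iv_i)-\prod_iI(u_i)I(v_i)$, and
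\[
I(u_iv_i)-I(u_i)I(v_i)=\iint_{s<t}(u_i(t)-u_i(s))(v_i(t)-v_i(s))\,ds\,dt\ge0 .
\]
So $\Gamma(Q,R)\ge0$. If $a$ and $b$ are central, the integrand equals $1$ for $s<1/4$ and $t\ge3/4$, so that $\Gamma(Q,R)\ge16^{-d}$. Since $Nm^{-2d}\le1/K$, Proposition~\ref{tilt}(i) applies.

In the next two steps we use the following observation. If at least a fraction $\rho$ of the entries of a list vanish and at least a fraction $\rho$ are at least $h$, then the variance is at least $\rho h^2/4$.

\emph{Anchored boxes.} Let $S\in\cC_0^d\cup\cC_1^d$ with $\delta(S)\ne0$. Then $S$ contains one of the cubes $[0,1/4)^d$ and $[3/4,1)^d$ and misses the other. Both variances are therefore at least $4^{-d-1}$. As $N\delta(S)^2$ and $|\delta(S)|$ are at most $1/K$, Proposition~\ref{tilt}(ii) applies with $M=1$.

\emph{Differences of anchored boxes.} Let $\theta=1/2$ and $S=[0,b)\setminus[0,a)$ with $\delta(S)\ne0$. We may assume that $a\le b$ and that $b_1-a_1=\max_i(b_i-a_i)$. Put $\eta=\min\{1,m(b_1-a_1)\}$. The set $S$ is the disjoint union of the $d$ boxes
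\[
\prod_{l<i}[0,a_l)\times[a_i,b_i)\times\prod_{l>i}[0,b_l),\qquad i\in[d].
\]
Hence $q_j^\pm(S)\le M:=2d\eta$, and $|\delta(S)|\le d\eta m^{-d}$ by \eqref{gbox}. Since $d\ge2$, we get
\[
\max\{N\delta(S)^2,M|\delta(S)|\}\le\frac{2d^2\eta^2}{Km}.
\]
One of the points $a,b$ is central. So $S$ misses $[0,1/4)^d$ or $[3/4,1)^d$, and it contains $[a_1,b_1)\times[0,1/4)^{d-1}$. The interval $[a_1,b_1)$ covers at least a fraction $\eta/2$ of some grid interval. Thus $q_j^\pm(S)\ge\eta/4$ for at least $(m/4)^{d-1}$ strata. By the observation with $\rho=4^{-d}/m$, both variances are at least $4^{-d-3}\eta^2/m$. For large $K$, Proposition~\ref{tilt}(ii) applies again.

\emph{The error.} Let $\chi$ be the $d$-fold convolution of $\1_{[1/4,3/4)}$. It is a compactly supported piecewise polynomial of class $C^{d-2}$ with $\chi(d/2)>0$. For a suitable $\zeta$,
\[
I(\varphi_kg)=\frac12\Big|\int_{\mathbb R}\omega_k(s)\chi(s)e^{2\pi\mathrm ims}\,ds\Big| .
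\]
Since $k\le d-1$, the derivatives of $\omega_k\chi$ of order less than $k-1$ are continuous, and the one of order $k-1$ has a single jump. It lies at $d/2$ and has height $J=(k-1)!\,(2/d)^{k-1}\chi(d/2)$. Repeated integration by parts gives
\[
I(\varphi_kg)=\tfrac12J(2\pi m)^{-k}+O_d(m^{-k-1}).
\]
This is of order $N^{-k/(2d-2\theta)}$, and $k/(2d-2\theta)<1/2$. The claim now follows from \eqref{bias} and Chebyshev's inequality.
\end{proof}

\subsection{Constant Error in High Dimension}

The next integrand is built from Talagrand's random monotone sets \cite{Tal96}. Modifying such a set where exactly one of its defining conditions holds is a device from monotonicity testing, see \cite{BB16}.

\begin{theorem}\label{lowerHigh}
There are absolute constants $c>0$ and $d_0$ such that for every $d\ge d_0$ some non-decreasing $f:[0,1)^d\to\{0,1\}$ has the following property. For every $2\le N\le2^{\sqrt d/2}$ there is a pairwise negatively dependent scheme $\cP$ with $N$ points and $\E|\mu_\cP f-I(f)|\ge c$. The same holds, with another $f$, for $\cC_0^d$-negatively dependent schemes.
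\end{theorem}

\begin{proof}
Put $d'=d-1$ and $l=\lfloor\sqrt{d'}\rfloor$. For $y\in[0,1)^{d'}$ let $z(y)=\{i\mid y_i<1/2\}$. Choose $l$-element subsets $T_1,\ldots,T_{2^l}$ of $[d']$ independently and uniformly. Let $A_r$ be the set of those $y$ for which $r$ is the only index with $T_r\subseteq z(y)$. The points $y$ with $||z(y)|-d'/2|\le\sqrt{d'}$ have measure at least $3/4$, and for them
\[
\Prob(T_r\subseteq z(y))=\prod_{j=0}^{l-1}\frac{|z(y)|-j}{d'-j}=2^{-l}\big(1+O(1/l)\big)^l .
\]
For large $d$ this lies between two positive constant multiples of $2^{-l}$. So each such $y$ belongs to $\bigcup_rA_r$ with probability bounded away from zero. We fix the sets $T_r$ such that $\sum_r\lambda(A_r)\ge c_0$, with an absolute constant $c_0>0$.

Next let $G=\sum_r\epsilon_r\1_{A_r}$ with independent uniform signs $\epsilon_r$, and let $\tau=(2d\,2^{-l})^{1/2}$. Consider a box $Q'=[a,1)$ with $a\in\{0,1/2\}^{d'}$. The numbers $\lambda(A_r\cap Q')/\lambda(Q')$ are at most $2^{-l}$ and have sum at most $1$. By Hoeffding's inequality,
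\begin{equation}\label{rel}
\Big|\int_{Q'}G\Big|\le\tau\lambda(Q')
\end{equation}
fails with probability at most $2e^{-d}$. So we can fix signs for which \eqref{rel} holds for all $2^{d'}$ such boxes. It then holds for all $Q'\in\cC_1^{d'}$, because the law of $z(y)$ for uniform $y\in Q'$ is a mixture of its laws for the special boxes. Changing all signs if necessary, we have $\lambda\{G=1\}\ge c_0/2$.

Write points of $[0,1)^d$ as $(x_1,y)$. Let $f(x_1,y)=1$ if $z(y)$ contains no $T_r$, or if $G(y)=1$ and $x_1\ge3/8$, and let $f(x_1,y)=0$ otherwise. If a point $y\in A_r$ is increased, it either stays in $A_r$ or $z(y)$ no longer contains any of the sets. Hence $f$ is non-decreasing. We use tilted stratified sampling with $B_1=\{x_1<1/2\}$, $B_2=\{x_1\ge1/2\}$, and
\[
g(x_1,y)=\tfrac12\big(\1_{[3/8,1/2)}(x_1)-\1_{[1/4,3/8)}(x_1)\big)G(y).
\]
Then $I(fg)\ge c_0/32$, and \eqref{bias} gives $\E|\mu f-I(f)|\ge c_0/64$.

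For $Q=[a_1,1)\times Q'\in\cC_1^d$ put $v_Q=\lambda(Q')$ and $\gamma_Q=\lambda(Q\cap B_2)-\lambda(Q\cap B_1)\ge0$. Then $\Gamma(Q,R)=\gamma_Q\gamma_R$, and $\delta^*(Q)=|\delta(Q)|\le\tau v_Q/16$ by \eqref{rel}. If $\delta(Q)\ne0$, then $a_1\in(1/4,1/2)$ and $\gamma_Q\ge v_Q/4$. In that case, for large $d$, we have $q_2^\pm(Q)=v_Q$ and $q_1^\pm(Q)\le3v_Q/4$, so both variances are at least $v_Q^2/64$. Since $\tau$ and $2^{\sqrt d/2}\tau^2$ tend to zero as $d\to\infty$, both parts of Proposition~\ref{tilt} apply, the second with $M=v_Q$. Thus $\cP$ is pairwise negatively dependent and $\cC_1^d$-negatively dependent. For the last claim, reflect all coordinates of $\cP$ and use the integrand $1-f(1-x)$.
\end{proof}

\section{Quantitative Relations Between the Notions}\label{S5}

Theorems~\ref{upperNQD}(ii) and \ref{lowerNQD} together prove \eqref{main1}. In comparison with MC this reads as follows.

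\begin{corollary}
Let $f$ be non-constant, Lipschitz continuous, and monotone in each coordinate. Then
\[
\lim_{N\to\infty}\frac{V_N(f)}{\Var(\mu^{\rm MC}f)}=\frac{(\sum_i\|f_i\|_2)^2}{\sum_i\|f_i\|_2^2}\in[1,d].
\]
The limit equals $d$ for $f(x)=x_1+\cdots+x_d$, and it equals $1$ only if $f$ depends on a single variable.
\end{corollary}

\begin{proof}
Only the last statement needs an argument. If $f$ depends on $x_i$, then monotonicity gives $\langle f_i,x_i-\frac12\rangle=\langle f,x_i-\frac12\rangle\ne0$, so $f_i\ne0$.
\end{proof}

The examples in \cite[Section~5]{WGH20} show that the notions of Definition~\ref{defs} are logically different. Our results measure how far apart they are. For fixed $d\ge2$ and large $N$, the supremum of $\Var(\mu_\cP f)$ over $f\in\cM_1^d$ and over all schemes with a given property is as follows.

\begin{center}
\begin{tabular}{l|l}
property of the scheme & worst-case variance\\ \hline
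coordinatewise independent NQD & $1/(4N)$\\
conditionally NQD & between $cd/N$ and $32d^4/N$\\
$\cD_0^d$-negatively dependent & of order $N^{-2/(2d-1)}$\\
$\cC_0^d$-negatively dependent & of order $N^{-1/d}$\\
pairwise negatively dependent & of order $N^{-1/d}$
\end{tabular}
\end{center}

The first line is known and also follows from Remark~\ref{repair} below; the value is attained by MC. In the second line $c>0$ is an absolute constant. That lower bound is Theorem~\ref{lowerNQD} for $\varphi_1$, because $\Lambda(\varphi_1)\ge\sqrt{12}\,\langle\varphi_1,\sum_i(x_i-\frac12)\rangle$ and the right-hand side is of order $\sqrt d$. The last three lines follow from Theorems~\ref{upperRate} and \ref{lowerRate}. They remain unchanged if pairwise negative dependence is imposed in addition.

\begin{remark}\label{repair}
Variance reduction for square integrable $f$ that are monotone in each coordinate is restored if the right-hand side of \eqref{cNQD} is replaced by $(1-\alpha)(1-\alpha')$. Indeed, the case $\alpha'=0$ then gives $\nu(\1_Ah_\alpha,\1_B)\le0$. The four such terms formed with $A$, $B$, and their complements add up to zero, so each of them vanishes. It follows that $\nu(\1_Ah_\alpha,\1_Bh_{\alpha'})\le0$. Either $f_i$ or $-f_i$ is an $L^2$-limit of non-negative combinations of functions $\1_Ah_\alpha$. Hence $\nu(f_i,f_j)=0$ for $j<i$ and $\nu(f_i,f_i)\le0$, and \eqref{second} gives the claim. Coordinatewise independent NQD schemes satisfy the modified condition. So the conclusions of \cite{WGH20,WG19} on monotone integrands for Latin hypercube sampling and for randomly shifted and jittered rank-1 lattices remain valid.
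\end{remark}

\begin{remark}
Negative orthant dependence is occasionally invoked for integrands that are merely monotone, see, e.g., \cite[Section~7]{GKOP}. By Theorem~\ref{lowerRate} and its mirror image, any such conclusion needs further information about the scheme. We make no claim about particular schemes such as scrambled nets.
\end{remark}

\begin{remark}
Some questions are not settled here. We do not know whether \eqref{main1} extends to discontinuous monotone integrands, nor the correct power of $d$ in Theorem~\ref{upperNQD}(i). For $2\le k<d$ we have determined the order of the mean absolute error, but not that of the variance. The exponents in Theorems~\ref{upperHigh} and \ref{lowerHigh} differ by a factor of order $\log d$.
\end{remark}

\end{document}
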